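# How hard must PAC learning be to yield one-way functions and zero knowledge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao (CCC 2009) gave an oracle relative to which PAC learning is hard, auxiliary-input one-way functions do not exist, and $\mathbf{ZK}=\mathbf{BPP}$. He also showed that a semi-black-box construction of a zero-knowledge argument for a language $L$ from hardness of learning puts $L$ in $\mathbf{SZK}$. We determine how much hardness of learning relativizing constructions need.

Say that an efficiently computable concept class with $n$-bit keys has *exponent* $\alpha$ if non-uniform learners need size $2^{(\alpha-o(1))n}$ to learn it, for the worst key, from uniformly distributed examples. Exhaustive search shows that $\alpha\le 1$. We prove the following.

1. Exponent 1 implies one-way functions, and hence $\mathbf{NP}\subseteq\mathbf{ZK}$ and $\mathbf{ZK}\ne\mathbf{BPP}$. Exponent $\alpha\in(1/2,1)$ gives circuits of size $s$ that cannot be inverted in size $s^c$, for any $c<\alpha/(1-\alpha)$.
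2. This trade-off is optimal for relativizing constructions. For each $\alpha<1$ there is an oracle, with multi-bit answers, relative to which some class has exponent $\alpha$, every circuit of size $s$ has an inverter of size $\tilde O(s^{\max\{1,\alpha/(1-\alpha)\}})$, and $\mathbf{ZK}=\mathbf{BPP}$. For distribution-free learning, hardness $2^n/n^4$ is compatible with quasi-linear inverters.
3. Fix $\alpha<1$. If a relativizing proof derives from exponent $\alpha$ a zero-knowledge argument for a fixed language $L$, secure against non-uniform adversaries, then $L\in\mathbf{SZK}$. The proof may also assume Xiao's notion of hardness, so this answers one of his open questions.

## 1 Introduction

Hardness of PAC learning [Val84] is a worst-case assumption: it says that every learner fails on some concept. Cryptography needs hard instances that honest parties can sample. One-way functions make learning hard [GGM86, HILL99], and the converse holds when learning is hard on average over a samplable distribution of concepts [IL90, BFKL93].

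Since $\mathbf{ZK}\ne\mathbf{BPP}$ is also a worst-case statement, it is a natural candidate for a consequence of worst-case hardness of learning. Applebaum, Barak and Xiao [ABX08] observed, using [OW93], that it implies such hardness. Xiao [Xia09] proved two barriers to the converse. The first is an oracle relative to which learning is hard, there are no auxiliary-input one-way functions (AIOWF), and $\mathbf{ZK}=\mathbf{BPP}$. The second says that a semi-black-box construction of a zero-knowledge argument for $L$ from hardness of learning exists only if $L\in\mathbf{SZK}$. He asked whether the second barrier extends to all relativizing constructions.

Both barriers concern superpolynomial hardness. A class with $n$-bit keys can be learned in size $2^n\mathrm{poly}(n)$ by trying every key, which leaves a wide range of stronger assumptions. We ask what each assumption in this range gives.

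Hirahara and Nanashima have studied related questions. They give an oracle relative to which $\mathbf{NP}$ is easy on average while distribution-free learning takes time $2^{\Omega(n/\log n)}$ [HN21]. They also derive average-case learners from the absence of one-way functions [HN23], and characterize that absence by an approximation factor in average-case agnostic learning [HN26]. Our parameter is different: it is the worst-case cost of ordinary PAC learning, compared with exhaustive search.

### 1.1 Our results

A *keyed class* is a polynomial-time computable family $F_z:\{0,1\}^{\ell(n)}\to\{0,1\}$ indexed by $z\in\{0,1\}^n$, where $\ell$ is a polynomial. Let $\mathrm{LC}_F(n)$ be the size of the smallest circuit that learns every $F_z$ from uniformly distributed examples (see Section 2). The *exponent* of $F$ is
$$\liminf_{n\to\infty}\frac{\log \mathrm{LC}_F(n)}{n}.$$
For $\alpha<1$ put $\gamma(\alpha)=\max\{1,\alpha/(1-\alpha)\}$.

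**Constructions:** Our first theorem says what a large exponent gives.

**Theorem 1.1.** *The following hold relative to every oracle. Let $F$ be a keyed class of exponent at least $\alpha$.*

1. *If $1/2<\alpha<1$ and $c<\gamma(\alpha)$, there is a uniform family of functions $G_n$, with circuits of size $s_n\to\infty$, such that for all large $n$ no circuit of size $s_n^c$ inverts $G_n$ with probability $1/n$.*
2. *If $\alpha=1$, then one-way functions against non-uniform inverters exist, and* SAT *has a zero-knowledge proof.*

*In the unrelativized world, exponent 1 therefore implies $\mathbf{ZK}\ne\mathbf{BPP}$.*

**Relativizing proofs:** Theorem 1.1 is a short combination of standard ideas. Our main result is that its trade-off cannot be improved by a relativizing proof.

**Theorem 1.2.** *For every $\alpha\in(0,1)$ there are an oracle $\mathcal O$ and a keyed class $F$ relative to $\mathcal O$ such that the following hold for all large $n$ and $s$.*

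1. *No learner of size $2^{\alpha n}/100$ has accuracy $0.6$ on every key of length $n$.*
2. *Every learner of size $T$ with membership queries has accuracy at most $\frac12+n^3T\,2^{-\min\{\alpha,1/2\}n}$ on some key of length $n$. In particular, PAC learning is hard in the sense of* [Xia09].
3. *Every $\mathcal O$-circuit of size $s$ is inverted with probability at least $3/4$ by an $\mathcal O$-circuit of size $O(s^{\gamma(\alpha)}\log^3 s)$. A single polynomial-time algorithm, given the circuit, also inverts it with probability at least $3/4$. Hence there are no AIOWF, and $\mathbf{ZK}^{\mathcal O}=\mathbf{BPP}^{\mathcal O}$.*
4. *If $\alpha=1/2$, there is a second keyed class on which no learner of size $2^n/n^4$ has accuracy $0.6$ for every key and every input distribution.*

Only item 2 allows membership queries. The exponent in item 3 uses oracle gates that return a string as long as the query. All the other conclusions hold for an ordinary language oracle as well.

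The hypothesis of exponent 1 holds relative to a random oracle (see Section 4.1). Item 4 shows that it matters which model the hypothesis refers to. In the distribution-free model, hardness within a polynomial factor of exhaustive search gives no polynomial gap between evaluation and inversion.

**Protocols for a fixed language:** The protocol of [GMW91] uses the structure of an explicit $\mathbf{NP}$-complete problem. Our last theorem allows a construction to do the same, and to use a different protocol for every oracle.

**Theorem 1.3.** *Let $\alpha<1$ and let $L$ be a language. Suppose $L\in\mathbf{ZK}^{\mathcal O}$ for every oracle $\mathcal O$ relative to which PAC learning is hard in the sense of* [Xia09] *and some keyed class has exponent at least $\alpha$. Then $L\in\mathbf{SZK}$.*

Here, as throughout, cheating provers and distinguishers are non-uniform. Together the three theorems give a threshold.

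**Corollary 1.4.** *Let $0<\alpha\le1$. The implication "if some keyed class has exponent at least $\alpha$, then AIOWF exist" holds relative to every oracle if and only if $\alpha=1$. If $\mathbf{NP}\not\subseteq\mathbf{SZK}$, the same is true with the conclusion "$\mathrm{SAT}\in\mathbf{ZK}$".*

### 1.2 Our techniques

**Proving Theorem 1.1:** Consider the function that outputs labelled examples for $k$ independent keys. As in Yao's amplification [Yao82], an inverter for it learns all but about $2^n/k$ keys. A folklore use of advice then hardwires the exceptions. Hardness $2^{\alpha n}$ therefore makes the function hard to invert once $k$ is about $2^{(1-\alpha)n}$.

**Proving Theorem 1.2:** We keep two ideas of [Xia09]. A sparse random set of keys carries random functions, and a query may use only the keys that it names explicitly. The work is to make both halves of the analysis tight at the same density.

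For hardness, we compare the learner with a run on random labels. Such a run names few keys, and the learner can predict only the concepts whose keys it names. This holds even if the learner is told where all the hard keys are. Random examples thus play the role that salts play against preprocessing [DGK17].

For inversion, we show that every circuit of size $s$ has a *core*: a list of keys, of total length $\tilde O(s^{\gamma(\alpha)})$, that contains all the hard keys named on most inputs. The heavy queries used in [Xia09] are too numerous for this purpose. Instead we charge each hard key for the improbability of finding it, and bound an exponential moment of the total charge. Passing to many independent runs in order to handle advice is a technique used in [Imp11].

**Proving Theorem 1.3:** As in [Xia09], we give $\mathbf{PSPACE}$ to non-uniform adversaries and withhold it from the uniform verifier. The countability and density argument familiar from random oracles [BG81] finds one protocol that works for most oracles. The entropy argument of [AH91, GV99] turns that protocol into a reduction to Entropy Difference.

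## 2 Preliminaries

Logarithms are to base 2. "Almost surely" means with probability 1 over the oracle. Such statements follow from summable failure probabilities by the Borel-Cantelli lemma.

**Oracles and circuits:** An oracle is a length-preserving function on strings, with short answers padded by zeros. The size of a circuit counts its inputs, outputs and wires, so an oracle gate with $\ell$ inputs costs at least $\ell$. We use descriptions of length between $s$ and $O(s\log s)$ for circuits of size $s$.

The language $\{(q,i):\mathcal O(q)_i=1\}$ is polynomial-time equivalent to $\mathcal O$. Our lower bounds apply to it unchanged, because they use only the locality property of Section 4.

**PAC learning:** A learner is a randomized circuit that receives examples $(x,F_z(x))$ and outputs a description of a hypothesis circuit $h$. The points $x$ are independent and, unless stated otherwise, uniform. Both circuits may have oracle gates. A learner with membership queries may also have gates for the target, but its hypothesis may not.

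In the definition of $\mathrm{LC}_F$, the learner must, for every $z$, output with probability $1-2^{-n}$ a hypothesis of error at most $1/n$. Our lower bounds concern a weaker goal. The *accuracy* on $z$ is $\Pr[h(x)=F_z(x)]$, over the examples, the learner's coins and a fresh test point $x$.

PAC learning is *hard in the sense of* [Xia09] if no polynomial-size family with membership queries learns circuits of size $N^2$ on uniform $N$-bit inputs, with advantage $1/\mathrm{poly}(N)$ and confidence $1-2^{-N}$, for infinitely many $N$.

**Auxiliary-input one-way functions:** To invert $f$ with probability $\varepsilon$ is to find a preimage of $f(x)$ with that probability for uniform $x$. One-way functions are AIOWF. Conversely, there are no AIOWF if one polynomial-time algorithm, given a circuit $f$, inverts all but finitely many $f$ with probability $3/4$.

**Zero knowledge:** We use honest-verifier computational zero-knowledge arguments, as in [OV07, Xia09]. The verifier's *view* consists of the messages and its coins. We say $L\in\mathbf{ZK}$ if there are a prover $P$ and probabilistic polynomial-time machines $V,S$ such that, for every polynomial $p$ and all long enough $x$, the following hold.

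- If $x\in L$, then $V$ accepts with probability at least $1-1/p(|x|)$. Moreover, no circuit of size $p(|x|)$ distinguishes its view from $S(x)$ with advantage $1/p(|x|)$.
- If $x\notin L$, then no prover of size $p(|x|)$ makes $V$ accept with probability $1/p(|x|)$.

In $\mathbf{ZK}^{\mathcal O}$ all parties have access to $\mathcal O$. We use three known results.

**Theorem 2.1** ([OW93]; relativized in [Xia09]). *If there are no AIOWF relative to $\mathcal O$, then $\mathbf{ZK}^{\mathcal O}=\mathbf{BPP}^{\mathcal O}$.*

**Theorem 2.2** ([GV99, SV03]). *The following promise problems on pairs of sampling circuits $(X,Y)$ are $\mathbf{SZK}$-complete under Karp reductions.*

- *Entropy Difference: distinguish $H(X)\ge H(Y)+1$ from $H(X)\le H(Y)-1$.*
- *Statistical Difference: distinguish statistical distance at least $2/3$ from at most $1/3$. The thresholds may also be taken to be $0.99$ and $0.01$.*

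**Theorem 2.3** ([McD89]). *If a function $\phi$ of $M$ independent variables changes by at most $c$ when one variable changes, then $\Pr[\phi>\mathbb E\phi+\eta]\le\exp(-2\eta^2/(Mc^2))$.*

## 3 Constructions

Fix a keyed class $F$ and put $m=4n^2$. For a key $z$ and a block $X=(x_1,\dots,x_m)$ of points, let
$$g_n(z,X)=(X,F_z(x_1),\dots,F_z(x_m)).$$
For $k$ a power of two, let $G_{n,k}$ apply $g_n$ to $k$ independent inputs. It has size $k\cdot\mathrm{poly}(n)$.

**Lemma 3.1.** *For large $n$, if a circuit $A$ of size $t$ inverts $G_{n,k}$ with probability at least $\varepsilon\ge2^{-n}$, then*
$$\mathrm{LC}_F(n)\le\mathrm{poly}(n)\left(\frac{t+k}{\varepsilon}+\frac{2^n}{k}\right),$$
*where the polynomial depends only on $F$.*

*Proof.* Let $p(z)$ be the success probability of $A$ when a uniformly chosen position uses the key $z$ and everything else is random. Call $z$ *bad* if $p(z)<\varepsilon/2$, and let $\beta$ be the fraction of bad keys.

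Suppose $\beta>0$, and let $B$ count the bad keys in a random input of $G_{n,k}$. Then $\mathbb E[B\cdot\mathbf 1_{A\text{ succeeds}}]\le\beta k\varepsilon/2$. The Chernoff and Markov inequalities give
$$\varepsilon\le\Pr[B<\tfrac34\beta k]+\frac{\beta k\varepsilon/2}{\frac34\beta k}\le e^{-\beta k/32}+\tfrac23\varepsilon .$$
So $\beta\le32\ln(3/\varepsilon)/k=O(n/k)$.

The learner performs $\lceil4n/\varepsilon\rceil$ trials. In each, it puts a fresh block of examples in a random position, fills the other positions itself, and runs $A$. It tests whether the key returned in that position is consistent with the block. It also tests every bad key, from a hardwired list, on one more block. It outputs the concept of the first key that passes its test. This circuit has the claimed size.

If the target key is bad, it passes. Otherwise some trial passes, except with probability at most $e^{-2n}$. For each block, the probability that some key of error greater than $1/n$ is consistent with it is at most $2^ne^{-4n}$. There are at most $4n2^n+2$ blocks, so the total failure probability is below $2^{-n}$. ■

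*Proof of Theorem 1.1.* For item 1, choose a rational $\alpha'\in(1/2,\alpha)$ with $c<\alpha'/(1-\alpha')$. Let $G_n=G_{n,k}$ with $k=2^{\lceil(1-\alpha')n\rceil}$. Its size $s_n$ satisfies $s_n^c\le2^{\alpha'n}$ for large $n$. An inverter of this size with success probability $1/n$ gives $\mathrm{LC}_F(n)\le2^{\alpha'n}\mathrm{poly}(n)$. This can happen for only finitely many $n$.

For item 2, let $G^*_k$ apply $G_{1,k},\dots,G_{k,k}$ to independent inputs. It is computable in time $\mathrm{poly}(k)$, and padding extends it to all input lengths. Suppose that, for an integer $c\ge1$ and infinitely many $k$, a circuit of size $k^c$ inverts it with probability $k^{-c}$.

Take $n=3c\log k$, which is at most $k$ for large $k$. Fix all components other than $G_{n,k}$ so as to preserve the success probability. Lemma 3.1 gives
$$\mathrm{LC}_F(n)\le\mathrm{poly}(n)\,(k^{2c}+2^n/k)\le\mathrm{poly}(n)\,2^{(1-1/(3c))n}$$
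for infinitely many $n$. This contradicts exponent 1, so $G^*$ is one-way.

The zero-knowledge proof for SAT from [HILL99, Nao91, GMW91] uses a one-way function as a black box, so it is available relative to any oracle. Without an oracle, one-way functions also give $\mathrm{SAT}\notin\mathbf{BPP}$. ■

## 4 Relativizing techniques

**Definition 4.1.** Put $\delta_n=2^{-\lceil(1-\alpha)n\rceil}$. For each $n\ge1$, each key $z\in\{0,1\}^n$ is independently *hard* with probability $\delta_n$. Its *row* $\mathcal R_z:\{0,1\}^{6n}\to\{0,1\}$ is uniformly random if $z$ is hard, and zero otherwise. Let $H_n$ be the set of hard keys of length $n$.

By the Chernoff bound, almost surely for all large $n$,
$$2^{\alpha n}/4\le|H_n|\le2\cdot2^{\alpha n}.\tag{4.1}$$
For a set $Z$ of keys, let $\mathcal R|Z$ be $\mathcal R$ with all rows outside $Z$ set to zero.

**Definition 4.2.** The oracle $\mathcal O_{\mathcal R}$ answers two kinds of queries, and returns zero on all others.

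- $\mathsf{Eval}(z,x)$ returns $\mathcal R_z(x)$. It *names* the key $z$.
- $\mathsf{Inv}(f,y,Z,r)$ contains an oracle circuit $f$, a string $y$, an explicit list $Z$ of keys and an integer $r$. It *names* the keys in $Z$. Let $x_0,\dots,x_{N-1}$ be the preimages of $y$ under $f^{\mathcal O_{\mathcal R|Z}}$, in order. The answer is $x_{r\bmod N}$, or zero if $N=0$.

The queries made by $f$ are shorter than the query containing $f$. So this defines $\mathcal O_{\mathcal R}$, for all $\mathcal R$ at once, by induction on query length.

The oracle is *local*: a query of length $\ell$ names at most $\ell$ keys, and its answer depends only on their rows. In particular, changing $\mathcal R_z$ does not affect a computation until it first names $z$. A learner of size $T$ and one evaluation of its hypothesis together name at most $2T$ keys.

We prove that $\mathcal O=\mathcal O_{\mathcal R}$ and $F_z=\mathcal R_z$ almost surely satisfy Theorem 1.2.

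### 4.1 Learning from random examples is hard

This subsection and the next hold for every local oracle.

A *predictor* for key length $n$ is a randomized oracle procedure that receives at most $2^n$ labelled uniform points and a uniform test point, and guesses the label of the test point. Its *null run* is the run in which the labels are independent random bits. Let $p_z(C)$ be the probability that the null run of $C$ names $z$.

**Lemma 4.3.** *For each $n$, fix a set of $2^{O(n2^n)}$ predictors independently of $\mathcal R$. Almost surely, for all large $n$, every predictor $C$ in the set has accuracy at most $\frac12+p_z(C)+2^{1-n}$ on every $z\in H_n$.*

*Proof.* Fix $C$ and $z$. Condition on $z$ being hard and on all other rows. Let $\mathcal O'$ be the oracle with row $z$ set to zero. Run $C^{\mathcal O'}$ with labels from $\mathcal R_z$, and let $\phi(\mathcal R_z)$ be the probability that it either names $z$ or guesses correctly.

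By locality, the true accuracy is at most $\phi(\mathcal R_z)$. Also by locality, $p_z(C)$ is the same under $\mathcal O'$ as under the true oracle.

The run uses at most $2^{n+1}$ points. They are distinct except with probability $2^{2n+2-6n}\le2^{-n}$, and distinct points receive independent labels from a random row. Hence
$$\mathbb E\phi\le\tfrac12+p_z(C)+2^{-n}.$$

Changing one entry of $\mathcal R_z$ changes $\phi$ by at most $2^{n+1-6n}$. By Theorem 2.3,
$$\Pr[\phi>\mathbb E\phi+2^{-n}]\le\exp(-2^{2n-1}).$$
This remains summable after a union bound over $C$ and $z$. ■

*Proof of Theorem 1.2, item 1.* A learner of size $T\le2^{\alpha n}/100$, followed by its hypothesis, is a predictor $C$ with $\sum_zp_z(C)\le2T$. By (4.1), some hard key has $p_z(C)\le0.08$. By Lemma 4.3, the accuracy on that key is below $0.6$. ■

The same proof works for $\alpha=1$ and an oracle with only $\mathsf{Eval}$ queries. This is a random oracle, so relative to a random oracle some class has exponent 1.

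### 4.2 Learning with membership queries is hard

Let $\beta=\min\{\alpha,1/2\}$. The square root here is the one in Yao's lower bound for inversion with advice [Yao90].

**Lemma 4.4.** *Almost surely, for all large $n$ and all $T$, every learner of size $T$ with membership queries has accuracy at most $\frac12+\eta$ on some key of $H_n$, where $\eta=n^3T2^{-\beta n}$.*

*Proof.* We may assume $\eta\le1/2$. Fix the learner and put $j=\lceil2^{\beta n}/n\rceil$. Condition on a value of $|H_n|$ satisfying (4.1), so that $j\le|H_n|\le2^{n-1}$.

Choose distinct random targets $z_1,\dots,z_j\in H_n$. For each target in turn, run the learner and test its hypothesis on a fresh point. Let $q$ be the probability, over everything including $\mathcal R$, that all $j$ tests succeed.

Reveal in advance the rows of other lengths, and the hard keys that are not targets together with their rows. The targets are then uniformly placed among at least $2^{n-1}$ remaining keys, and their rows are independent of their places. When a remaining key is first named, reveal whether it is a target. If it is, call this a *hit*, and reveal its index and its entire row.

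At most $2Tj\le2^{n-2}$ keys are ever named. So each new name is a hit with conditional probability at most $4j/2^n$.

Call a test point a *repeat* if the learner saw its label for the current target. This has conditional probability at most $T2^{-6n}$. Call a test *clean* if its point is not a repeat and its target has not been hit by the time the guess is made. A clean test succeeds with conditional probability $1/2$.

Start a variable $M$ at 1. Double it at every hit and every repeat. At a clean test, double it on success and set it to zero on failure. Then
$$\mathbb EM\le(1+4j/2^n)^{2Tj}\,(1+T2^{-6n})^j\le\exp(9Tj^2/2^n)\le e^{\eta j/2}.$$
The last step uses $2\beta\le1$.

Every test that is not clean has its own hit or repeat. So $M\ge2^j$ whenever all tests succeed, and $q\le2^{-j}e^{\eta j/2}$.

Let $E$ be the event that the learner has accuracy above $\frac12+\eta$ on all of $H_n$. Then $q\ge\Pr[E](\frac12+\eta)^j$. Since $1+2\eta\ge e^\eta$,
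$$\Pr[E]\le e^{-\eta j/2}\le e^{-Tn^2/2}.$$
There are $2^{O(Tn)}$ learners of size $T$. The sum of these bounds over all learners and all large $n$ converges. ■

*Proof of Theorem 1.2, item 2.* The bound is Lemma 4.4. For an input length $N$, take $n=\lfloor N/6\rfloor$ and ignore the extra input bits. The concepts $\mathcal R_z$ have size $O(N)$, and polynomial-size learners have advantage $2^{-\Omega(N)}$ on one of them. So learning is hard in the sense of [Xia09]. ■

### 4.3 Every circuit has a small core

Write $\gamma=\gamma(\alpha)$. A *core* of a randomized oracle procedure is a set $Z$ of keys such that the procedure names a hard key outside $Z$ with probability at most $1/32$. We regard a circuit as a procedure by giving it a uniform input.

**Lemma 4.5.** *For each $s$, fix a set of $2^{O(s\log s)}$ procedures independently of $\mathcal R$, each naming at most $s$ keys in every run. Almost surely, for all large $s$, each of them has a core of total length $O(s^\gamma\log^3s)$.*

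*Proof.* Call a key $z$ *long* if $\delta_{|z|}\le2^{-8}/s$, and *short* otherwise. A short key satisfies $2^{(1-\alpha)|z|}<2^8s$. By (4.1), the short hard keys have total length $O(s^{\alpha/(1-\alpha)}\log s)$. We put all of them in the core.

Give each long key the cost
$$c(z)=\log\frac1{s\,\delta_{|z|}}\ge8 .$$
Fix a procedure and put $j=\lceil s\log^2s\rceil$. Call $\mathcal R$ *bad* if, for every set $Z$ of long hard keys of total cost less than $8j$, the procedure names a long hard key outside $Z$ with probability greater than $1/32$.

Run the procedure $j$ times independently. Let $X$ be the total cost of the distinct long hard keys named.

*An upper bound.* By locality, we may sample the status and row of each key when it is first named. A new long key multiplies $2^X$ by a factor whose conditional expectation is
$$1-\delta_{|z|}+\delta_{|z|}2^{c(z)}\le1+1/s .$$
At most $sj$ keys are named, so $\mathbb E\,2^X\le e^j$.

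*A lower bound.* Fix a bad $\mathcal R$. As long as the cost collected is below $8j$, the next run adds at least 8 with probability greater than $1/32$. So $X\ge8j$ with probability at least $32^{-j}$.

Comparing the two bounds gives
$$\Pr[\mathcal R\text{ is bad}]\le(32e/256)^j\le2^{-j}.$$
This is summable after a union bound over the procedures.

If $\mathcal R$ is not bad, some set of cost less than $8j$ completes the core. For a long key,
$$|z|\le\frac{c(z)+\log s}{1-\alpha}=O(c(z)\log s).$$
So this set has total length $O(j\log s)=O(s\log^3s)$. ■

### 4.4 Inverting circuits

*Proof of Theorem 1.2, item 3.* Let $f$ have size $s$ and let $Z$ be any list of keys. Let $E$ be the set of inputs on which $f^{\mathcal O}$ names no hard key outside $Z$, and put $\mu=\Pr_x[x\notin E]$. Write $f'=f^{\mathcal O_{\mathcal R|Z}}$. By locality, $f'$ and $f^{\mathcal O}$ agree on $E$.

On input $y$, the inverter asks $\mathsf{Inv}(f,y,Z,r)$ for a random $(s+5)$-bit integer $r$. To analyze it, take a uniform $x$ and let $x'$ be the answer for $y=f'(x)$. Then $x'$ is within statistical distance $1/32$ of a uniform preimage of $f'(x)$. Its marginal distribution is therefore within $1/32$ of uniform.

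Except with probability $2\mu+1/32$, both $x$ and $x'$ lie in $E$. In that case $x'$ is the inverter's answer on $f^{\mathcal O}(x)$, and $f^{\mathcal O}(x')=f^{\mathcal O}(x)$.

For the non-uniform inverter, hardwire $f$ and the core $Z$ from Lemma 4.5. The size is $O(s^\gamma\log^3s)$, and the failure probability is at most $3/32$.

For the uniform inverter, run $f$ on $N=s^{\lceil\gamma\rceil+1}$ random inputs, and use the list $Z'$ of all keys named. If one run names $z$ with probability $p_z$, then a fresh run names a key of $Z\setminus Z'$ with probability at most
$$\sum_{z\in Z}p_z(1-p_z)^N\le|Z|/N\le1/32 .$$
So the list $Z'$ has $\mathbb E\mu\le1/16$, and the failure probability is at most $5/32$. Theorem 2.1 now gives $\mathbf{ZK}^{\mathcal O}=\mathbf{BPP}^{\mathcal O}$. ■

### 4.5 Distribution-free learning

*Proof of Theorem 1.2, item 4.* Let $\alpha=1/2$. For $u,v\in\{0,1\}^n$, define a class with key $v$ by
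$$F'_v(u,x)=\mathcal R_{uv}(x).$$
Let $D_u$ be the input distribution that fixes $u$ and chooses $x$ uniformly.

Since $\delta_{2n}=2^{-n}$, each $u$ independently has a hard extension $uv$ with probability at least $1-1/e$. Almost surely, for large $n$, at least half of all $u$ have one. For each such $u$, choose a hard extension $z(u)$.

Let $C$ be a learner of size at most $T=\lfloor2^n/n^4\rfloor$. Running $C$ and its hypothesis on $D_u$ gives a predictor $C_u$ for key length $2n$. Consider the procedure that picks a random $u$ and performs the null run of $C_u$. By Lemma 4.5 with $s=2T$ and $\gamma=1$, it has a core $Z$ with $O(2^n/n)$ keys.

Thus at least $0.49\cdot2^n$ values of $u$ have $z(u)$ defined and outside $Z$. Summing over these values,
$$2^{-n}\sum_up_{z(u)}(C_u)\le1/32 .$$
So one of them has $p_{z(u)}(C_u)<1/15$. By Lemma 4.3, $C$ has accuracy below $0.6$ on the corresponding concept under $D_u$. ■

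## 5 Protocols for a fixed language

We now prove Theorem 1.3. Increasing $\alpha$ if necessary, assume it is positive and rational.

**Definition 5.1.** Choose $\mathcal R$ as in Definition 4.1. For each $\ell$, choose an independent uniform *password* $\pi_\ell\in\{0,1\}^\ell$. The oracle $\mathcal O$ answers $\mathsf{Eval}$ queries and queries $\mathsf{Lock}(\varphi,p)$. The latter returns the truth value of the quantified Boolean formula $\varphi$ if $p=\pi_{|\varphi|}$, and zero otherwise.

For fixed passwords this oracle is local, with $\mathsf{Lock}$ naming no keys. By Sections 4.1 and 4.2 it almost surely satisfies both hardness assumptions. So $L\in\mathbf{ZK}^{\mathcal O}$ almost surely.

*Level $\ell$* consists of $\pi_\ell$ and the statuses and rows of the keys of length $\ell$. Each level is generated from finitely many fair coins.

### 5.1 An entropy gap

Fix clocked machines $V,S$ and an input $x$. Let $t=t(|x|)\ge|x|$ be a polynomial bound on their running times. We may assume that a view has the form
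$$\tau=(v_1,p_1,\dots,v_k,p_k,v_{k+1}),$$
with messages of fixed lengths, where $v_{k+1}$ is the verifier's string of $r\le t$ coins. A view is *valid* if its verifier messages are the ones computed from these coins and the prover messages.

Choose $b=O(\log|x|)$ so that $\delta_\ell\le t^{-5}$ and $2^{-\ell}\le t^{-5}$ for all $\ell>b$. Let $\mathcal O^-$ agree with $\mathcal O$ on levels up to $b$ and return zero above them. This oracle can be sampled and evaluated in time $\mathrm{poly}(|x|)$.

With $\mathcal O^-$ hardwired, $V$ and $S$ become ordinary circuits $V^-$ and $S^-$. Let $S'$ run $S^-$ and replace any output that is not valid for $V^-$ by a fixed valid view. Let $P^*$ be the lexicographically first optimal deterministic prover against $V^-$.

Consider two experiments. The first runs $S^-$ and then runs $V^-$ on the coins and prover messages in its output. The second runs $V^-$ against $P^*$. A *leak* is a query of $S^-$ or $V^-$ on which $\mathcal O$ and $\mathcal O^-$ differ. Call $\mathcal O$ *leaky at $x$* if the two leak probabilities sum to more than $t^{-2}$.

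The experiments make at most $3t$ queries in total and are independent of the levels above $b$. By Markov's inequality, for any fixing of the levels up to $b$,
$$\Pr[\mathcal O\text{ is leaky at }x]\le3t^{-2}.\tag{5.1}$$

Let $a$ be the probability that $S'$ outputs a view accepted by $V^-$. Write $\tau_i$ for the part of $\tau$ before $v_i$, and define
$$W(\tau)=2^r\prod_{i=1}^{k+1}\Pr_{S'}[v_i\mid\tau_i],\qquad D=\mathop{\mathbb E}_{\tau\leftarrow S'}\log W(\tau)=r-\sum_{i=1}^{k+1}H(v_i\mid\tau_i).$$
Entropies refer to $S'$, and a probability conditioned on an impossible prefix is taken to be zero.

Call $\mathcal O$ *correct at $x$* if one of the following holds:

- $x\in L$, $a\ge0.9$ and $D\le3$;
- $x\notin L$, and $a<1/2$ or $D\ge5$.

This property depends only on the levels up to $b$.

**Lemma 5.2.** *If $V,S$ witness $L\in\mathbf{ZK}^{\mathcal O}$, then $\mathcal O$ is leaky or correct at every long enough $x$.*

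*Proof.* Suppose $\mathcal O$ is not leaky at $x$. With a password hardwired, a polynomial-size $\mathcal O$-circuit can perform any fixed polynomial-space computation on the descriptions of $V^-$ and $S'$. In particular, it can implement $P^*$, and it can test whether $W(\tau)\ge2^j$ for $1\le j\le r$.

*The case $x\in L$.* For long $x$, these tests have distinguishing advantage at most $t^{-2}$. So does the test that a view is valid and accepting for $V^{\mathcal O}$. The completeness error is also at most $t^{-2}$.

Run $S^{\mathcal O}$ and $S'$ on the same coins. Except with probability $3t^{-2}$, there is no leak and the output is valid and accepting, in which case the two outputs are equal. Hence $a\ge0.9$.

In the real interaction with the honest prover $P$, a view has probability either 0 or $2^{-r}\prod_i\Pr_P[p_i\mid\tau_i,v_i]$. Therefore
$$\mathbb E_{\rm real}W\le\sum_\tau\prod_i\Pr_{S'}[v_i\mid\tau_i]\prod_i\Pr_P[p_i\mid\tau_i,v_i]\le1 .$$
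Markov's inequality and indistinguishability give $\Pr_{S'}[W\ge2^j]\le2^{-j}+4t^{-2}$. Since $W\le2^r$,
$$D\le1+\sum_{j=1}^r(2^{-j}+4t^{-2})\le3 .$$

*The case $x\notin L$.* By soundness, $P^*$ convinces $V^{\mathcal O}$ with probability at most $t^{-2}$. It therefore convinces $V^-$ with probability at most $2t^{-2}\le2^{-12}$. By optimality, this bound holds for every prover.

Let $P_S$ choose each message according to its conditional distribution under $S'$. On the support of $S'$, the value $W(\tau)$ is the ratio of the probabilities of $\tau$ under $S'$ and under the interaction of $P_S$ with $V^-$. So $D$ is the relative entropy between these two distributions. Applying data processing to the verifier's decision gives $D\ge12a-1$. If $a\ge1/2$, then $D\ge5$. ■

### 5.2 Removing the oracle

*Proof of Theorem 1.3.* For clocked machines $V,S$ and an integer $N$, let $E_{V,S,N}$ be the event that $\mathcal O$ is leaky or correct at every $x$ of length at least $N$. This event is measurable, because the condition for each $x$ involves finitely many levels.

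There are countably many such events, and by Lemma 5.2 their union has probability 1. Fix one of positive probability. By the Lebesgue density theorem, there is a fixing $\sigma$ of finitely many initial levels conditioned on which it has probability at least $0.99$. By (5.1), for every long enough $x$,
$$\Pr[\mathcal O\text{ is correct at }x\mid\sigma]\ge0.98 .$$

We give a randomized reduction from $L$ to Entropy Difference, with $V$, $S$ and $\sigma$ built in. On input $x$, sample the levels up to $b$ conditioned on $\sigma$, and construct $S'$. Estimate $a$ to within $0.1$ with confidence $0.99$. If the estimate is below $0.7$, output a fixed NO instance.

Otherwise output the following pair. The circuit $X$ outputs independent samples of $(\tau_i,v_i)$ for $i=1,\dots,k+1$, together with 4 uniform bits. The circuit $Y$ outputs independent samples of the $\tau_i$, together with $r$ uniform bits. Then
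$$H(X)-H(Y)=4-D .$$
So the reduction is correct with probability at least $0.97$.

Finally we remove its coins, as in [Xia09]. Compose it with the reduction to Statistical Difference with thresholds $0.99$ and $0.01$. Let $(X_\omega,Y_\omega)$ be the result on coins $\omega$. The samplable distributions $(\omega,X_\omega)$ and $(\omega,Y_\omega)$ have distance equal to the average distance between $X_\omega$ and $Y_\omega$.

This average is at least $0.97\cdot0.99$ if $x\in L$, and at most $0.04$ if $x\notin L$. Short inputs are handled by a table. By Theorem 2.2, $L\in\mathbf{SZK}$. ■

## 6 Open Questions

Hardness with membership queries implies hardness from random examples, so Theorem 1.1 applies to it. Theorem 1.2 shows that, with membership queries, exponents up to $1/2$ give no polynomial gap by a relativizing proof. We have not constructed an oracle with a larger exponent in that model, and the trade-off above $1/2$ remains undetermined there.

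Our optimal inverters depend non-uniformly on the circuit being inverted. Our uniform inverter is polynomial, with a larger exponent. Can a single algorithm achieve exponent $\gamma(\alpha)$?

Xiao also asked whether his first barrier extends to algebrizing proofs [AW09]. We do not resolve this. A query to a low-degree extension can depend on every row, so the locality used throughout Section 4 fails.
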